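# Linear Queries Plus One Nonlinear Function over Uniform Nulls: From Rational Probabilities to All Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Console, Libkin and Peterfreund treat missing numerical values as random variables. They show that the probability of a query answer can be transcendental, and that deciding whether it is positive is NP-hard. We determine how far these results can be strengthened when nulls are uniform on intervals and all constants are rational.

With linear arithmetic alone, probabilities are rational and positivity is in NP. Adding any one non-affine rational function yields a fixed selection query, over a single table, whose probabilities of an empty answer are exactly the Kontsevich–Zagier periods in $[0,1]$. Joins, difference, aggregation and further rational functions produce no other values. For this query, positivity is $\exists\mathbb R$-complete. Comparing the probability with a fixed rational threshold in $(0,1)$ is Turing equivalent to testing equality of periods, a problem whose decidability is open.

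The main step expresses the volume of an arbitrary bounded semialgebraic set exactly, using strict inequalities of one fixed shape.

## 1 Introduction

When a numerical value is missing from a database, its distribution is often known, and query answers then come with probabilities. Console, Libkin and Peterfreund [4] built a framework on this idea. Marked nulls are independent random variables, and queries are written in $\mathrm{RA}^*$, a bag algebra with grouping, summation and rational functions. The probability of an answer, called its *likelihood*, can be approximated additively by sampling.

For exact evaluation, they prove three negative results. With exponentially distributed nulls, likelihoods can be transcendental. With nulls that are uniform on intervals, computing a likelihood is #P-hard, and deciding whether it is positive is NP-hard. These results have no matching upper bounds. In particular, they do not tell us whether any algorithm can compare a likelihood with $1/2$.

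Consider the query

```sql
SELECT * FROM R
WHERE L < S AND S < U AND X*X + A + B < Y*Y + C + D
```

over a table of rational numbers and uniform nulls. How complicated can the probability of an empty answer be? It is a normalized volume of a set defined by polynomial inequalities. It is therefore a *period* in the sense of Kontsevich and Zagier [7], like $\pi/4$, $\log 2$ and $\zeta(3)/2$.

We show that every period in $[0,1]$ occurs, and that a suitable table can be computed. Hence this one selection reproduces the exact likelihoods of all $\mathrm{RA}^*$ queries over such data. An algorithm comparing its likelihood with $1/2$ exists if and only if equality of periods is decidable, which is an open problem raised in [7].

Squaring plays no special role. It can be replaced by any non-affine rational function. This includes $1/(1+x^2)$, although all terms built from it and affine functions are Lipschitz, so that none of them computes multiplication. For uniform nulls and rational constants, we obtain the following dichotomy.

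| | Affine functions only | Affine functions and any non-affine one |
|---|---|---|
| Likelihood values | the rationals in $[0,1]$ | the periods in $[0,1]$ |
| Is the likelihood positive? | in NP; NP-hard for some queries [4] | in $\exists\mathbb R$; $\exists\mathbb R$-hard for some queries |
| Does it exceed a rational $\delta\in(0,1)$? | decidable | reducible to period equality; equivalent to it for some queries |

The closest earlier results are due to Yoshinaga [13] and Viu-Sos [12], who express real periods through volumes of bounded semialgebraic sets. Those sets involve polynomials of unbounded degree in unboundedly many variables. A fixed selection bounds both quantities. The usual remedy is to name intermediate results by equations such as $z=x^2$, but such an equation between continuous nulls holds with probability zero. Replacing it by an approximate equation changes the likelihood.

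We overcome this with two facts about indicator functions multiplied by nonzero polynomial weights. First, if a weighted indicator of an open set is a linear combination of conditional probabilities of our comparisons, then so is a weighted indicator of its projection. Second, the weight can be removed when we integrate. The second fact follows from the Bernstein–Sato equation [3, 6], which Belkale and Brosnan [2] applied to periods for a different purpose.

We also need to recover multiplication from an arbitrary curved function. For this we borrow the use of slopes from the study of additive reducts of the real field, in particular by Marker, Peterzil and Pillay [8]. Miltzow and Schmiermann [9] use Taylor expansions to prove $\exists\mathbb R$-hardness for curved constraints. Our $\exists\mathbb R$-hardness is a by-product in that spirit and rests on Mnëv's theorem [10, 11]. These works concern definability and satisfiability, and their constructions do not preserve volume.

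Section 2 fixes the setting. Section 3 states the dichotomy, Section 4 describes the construction behind it, and Section 5 lists open questions. Complete proofs are in the appendices.

## 2 Background

### 2.1 Databases and Queries

*Databases.* An incomplete database $\mathbf D$ consists of finitely many finite bags of tuples. Entries are rational numbers or marked nulls, and a null may occur many times. The nulls are independent. Except in Corollary 6, each is uniform on a bounded interval whose rational endpoints are part of the input. These are the uniform interval databases of [4]. A valuation $v$ of the nulls gives a complete database $v(\mathbf D)$.

*Queries.* The language $\mathrm{RA}^*$ has projection, selection by $=$ and $<$, product, bag union, bag difference, and grouping with summation. It also has an operator $\mathrm{Apply}_f$, which appends to each tuple the value of a rational function $f$ of its attributes.

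All rational functions in this paper have rational coefficients. We write them in lowest terms, and let $\mathrm{Apply}_f$ return $0$ where the denominator vanishes. Our constructions meet this case with probability zero. A query is *linear* if it applies only affine functions.

*Likelihoods.* Let $\bar a$ be a tuple of intervals with endpoints in $\mathbb Q\cup\{\pm\infty\}$. For a bag $A$, let $\#(\bar a,A)$ count the tuples of $A$, with multiplicity, whose entries lie in these intervals. For $\circ\in\{<,=,>\}$ and an integer $k\ge0$, put

$$\mathrm{Likelihood}[q,\circ,k](\mathbf D,\bar a)=\Pr_v\big[\#(\bar a,q(v(\mathbf D)))\circ k\big].$$

We always exclude the trivial pair $(\circ,k)=(<,0)$.

In [4], endpoints may also be rational functions of nulls. We omit this option, since it lets the input supply arithmetic that the query lacks. Our lower bounds use Boolean queries, for which $\bar a$ is empty, so they hold in the original setting too.

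### 2.2 Semialgebraic Sets and Periods

A *box* is a product of bounded open intervals with rational endpoints. A set is *semialgebraic* if it is a Boolean combination of sets $\{P>0\}$, where $P$ is a polynomial with integer coefficients. Real algebraic coefficients give the same class. By Tarski's theorem, quantifiers over the reals can be eliminated effectively; see [1]. A semialgebraic set with empty interior lies in the zero set of a nonzero integer polynomial. This applies in particular to the boundary of a semialgebraic set.

A real *period* is the value of an absolutely convergent integral of a rational function over a semialgebraic set [7]. A *volume expression* is a rational linear combination of volumes of bounded semialgebraic sets. Its value is a period. Conversely, an algorithm converts the integral defining any real period into a volume expression [12]. We therefore represent periods by volume expressions. **Period Equality** asks whether two volume expressions have the same value.

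Volume expressions can be approximated to any precision. Indeed, Tarski's theorem lets us classify the cells of a grid as inside a set, outside it, or meeting its boundary. The total volume of the last kind tends to zero with the mesh.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. Equivalently, these are the problems with real witnesses that can be verified in polynomial time on a real RAM [5]. It contains NP.

## 3 Exact Query Answering

### 3.1 Values of the Likelihood

We begin with the routine upper bounds.

**Proposition 1.** *For every $q\in\mathrm{RA}^*$, one can compute from $(\mathbf D,\bar a)$ a volume expression for $\mathrm{Likelihood}[q,\circ,k](\mathbf D,\bar a)$. If $q$ is linear, the likelihood is rational and can be computed exactly. Every rational in $[0,1]$ is a likelihood of a linear query.*

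How much of the language is needed to reach all periods? Let $f$ be a rational function of $r$ variables. Let $R$ have attributes $\mathtt{L},\mathtt{S},\mathtt{U},\mathtt{A},\mathtt{B},\mathtt{C},\mathtt{D}$ and two lists $\bar{\mathtt X},\bar{\mathtt Y}$ of $r$ attributes each. Define

$$q_f=\pi_\emptyset\,\sigma_{\mathtt L<\mathtt S<\mathtt U\ \wedge\ f(\bar{\mathtt X})+\mathtt A+\mathtt B\,<\,f(\bar{\mathtt Y})+\mathtt C+\mathtt D}(R).$$

This abbreviates two applications of $f$, two applications of a sum, three selections and a projection.

**Theorem 2.** *Let $f$ be non-affine, and fix $\circ$ and $k$. The values of $\mathrm{Likelihood}[q_f,\circ,k]$ on uniform interval databases are exactly the periods in $[0,1]$. Given a volume expression with value $\alpha\in(0,1)$, one can compute a database with likelihood $\alpha$.*

It follows that $q_f$ is complete for exact evaluation under computable reductions.

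**Corollary 3.** *Let $f$ be non-affine and $q\in\mathrm{RA}^*$. From $(\mathbf D,\bar a)$ one can compute a database $\mathbf D'$ such that*

$$\mathrm{Likelihood}[q,\circ,k](\mathbf D,\bar a)=\mathrm{Likelihood}[q_f,=,0](\mathbf D',()).$$

We claim no time bound for these two constructions.

### 3.2 Comparing with a Threshold

The decision problem studied in [4] is the following.

> $\mathrm{Threshold}[q,\circ,k,\delta]$
>
> **Input:** a database $\mathbf D$ and an interval tuple $\bar a$.
>
> **Problem:** is $\mathrm{Likelihood}[q,\circ,k](\mathbf D,\bar a)>\delta$?

**Theorem 4.** *Let $\delta\in(0,1)$ be rational. Over uniform interval databases:*

1. *For every $q\in\mathrm{RA}^*$, $\mathrm{Threshold}[q,\circ,k,\delta]$ is Turing reducible to Period Equality. It is decidable if $q$ is linear.*
2. *For every non-affine $f$, Period Equality is Turing reducible to $\mathrm{Threshold}[q_f,\circ,k,\delta]$.*

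The NP-hardness result of [4] concerns $\delta=0$ and uses linear queries. It is optimal for such queries, and one non-affine function raises it to the highest level possible.

**Theorem 5.** *Over uniform interval databases:*

1. *For every $q\in\mathrm{RA}^*$, $\mathrm{Threshold}[q,\circ,k,0]$ is in $\exists\mathbb R$. It is in NP if $q$ is linear.*
2. *For every non-affine $f$, $\mathrm{Threshold}[q_f,\circ,k,0]$ is $\exists\mathbb R$-complete when $\circ$ is $=$ or $<$. When $\circ$ is $>$, the same holds for the query $\pi_\emptyset(W)\setminus q_f$, where $W$ is a further relation.*

The lower bound of Theorem 4 carries over to the other distributions discussed in [4].

**Corollary 6.** *Suppose that all nulls are standard exponential, or that all are standard normal. In each case there is a query, using one relation and only $\mathrm{Apply}$, selection and projection, whose likelihoods include all periods in $[0,1]$. Period Equality is Turing reducible to its threshold problem for every rational $\delta\in(0,1)$.*

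## 4 Expressing Volumes by Comparisons

Throughout this section, $f$ is a fixed non-affine rational function.

### 4.1 Systems of Constraints

A *constraint* is an inequality

$$f(\bar t)+a+b<f(\bar t')+c+d$$

in which $a,b,c,d$ and the entries of $\bar t,\bar t'$ are variables or rational numbers. We require that neither substitution turns the denominator of $f$ into the zero polynomial, and that the two sides are different rational functions. The constraint *holds* at a point if both denominators are nonzero there and the inequality is true. Its *reverse* is obtained by exchanging the sides. At almost every point, exactly one of the two holds.

Let $\bar t_0$ be a rational point at which $f$ is defined. Taking $\bar t=\bar t'=\bar t_0$ gives $a+b<c+d$. Taking $\bar t'=\bar t_0$, $a=f(\bar t_0)$ and $b=0$ gives $f(\bar t)<c+d$. We need only these forms and their reverses.

A *system* $\Sigma$ is a finite set of constraints together with a box of ranges for its variables. Its solution set $\mathrm{sol}(\Sigma)$ is an open semialgebraic subset of the box. Its *probability* $\mathrm{pr}(\Sigma)$ is the fraction of the box occupied by solutions.

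**Theorem 7.** *Given a bounded semialgebraic set $S$, one can compute systems $\Sigma_i$ and rationals $\lambda_i$ with $\mathrm{vol}(S)=\sum_i\lambda_i\,\mathrm{pr}(\Sigma_i)$.*

The test $\mathtt L<\mathtt S<\mathtt U$ lets a database choose a system at random, so it produces convex combinations. The coefficients in Theorem 7 may be large or negative, but subdividing the boxes repairs this.

**Lemma 8.** *Given a rational linear combination of probabilities of systems with value $\alpha\in(0,1)$, one can compute a database on which the answer to $q_f$ is empty with probability $\alpha$.*

We prove Theorem 7 in three steps.

### 4.2 Defining Polynomial Inequalities

Adding functions adds their slopes, and composing functions multiplies their slopes. We therefore represent a number by a point at which a fixed curved function has that slope. This gives all polynomial inequalities, after a change of coordinates and a projection.

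**Lemma 9.** *There are a rational $\rho>0$ and a rational function $\varphi$, continuous and strictly increasing on $[0,\rho]$ with $\varphi(0)=0$, that have the following property. For every $P\in\mathbb Z[s_1,\dots,s_n]$, one can compute a system with a box $(0,\rho)^n\times B'$ whose solution set projects onto*

$$\{x\in(0,\rho)^n : P(\varphi(x_1),\dots,\varphi(x_n))>0\}.$$

### 4.3 Eliminating Projections

Projection does not preserve probability: integrating out a variable gives the length of a fiber, whereas we need to know whether the fiber is empty. We can pass from the first to the second if we tolerate a polynomial factor.

For a box $B$, let $\mathcal V(B)$ be the rational linear span of the functions

$$x\longmapsto\Pr_{y\in B'}\big[(x,y)\in\mathrm{sol}(\Sigma)\big],$$

where $\Sigma$ is a system with box $B\times B'$ and $y$ is uniform. The box $B'$ may have no coordinates. We identify functions that agree almost everywhere.

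**Definition.** A semialgebraic set $S\subseteq B$ is *simulable on $B$* if $w\cdot1_S\in\mathcal V(B)$ for some nonzero polynomial $w$ with rational coefficients. We call $w$ a *weight* for $S$.

The solution set of a system is simulable on its box, with weight $1$.

**Lemma 10.** *The space $\mathcal V(B)$ is closed under products and contains all polynomials with rational coefficients. Integration over an interval $J$ maps $\mathcal V(B\times J)$ into $\mathcal V(B)$. The sets simulable on $B$ are closed under Boolean operations within $B$.*

**Lemma 11.** *Let $S$ be open and simulable on a box $B\times J$, where $J$ is an interval. Then its projection to $B$ is simulable on $B$.*

For example, take $S=\{(x,y)\in(-1,1)^2:y^2<x\}$. Its fiber length $\ell(x)$ satisfies $\ell(x)^2=4x\cdot1_{x>0}$, so its projection is simulable with weight $4x$. The general proof uses an algebraic equation for $\ell$ in the same way.

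### 4.4 Removing the Weight

Lemmas 9–11 imply that every semialgebraic subset of $(0,\rho)^n$ is simulable. We have no control over its weight, which may vanish inside the set or on its boundary. For computing the volume, this does not matter.

**Lemma 12.** *Given a bounded semialgebraic set $S\subseteq\mathbb R^n$ and a nonzero $w\in\mathbb Q[x_1,\dots,x_n]$, one can compute $a\in\mathbb Q[x_1,\dots,x_n]$ with*

$$\mathrm{vol}(S)=\int_S a(x)\,w(x)\,dx.$$

## 5 Conclusion

Over uniform nulls with rational data, linear queries have rational likelihoods. Once any non-affine rational function is added, a single selection has the same likelihoods as all of $\mathrm{RA}^*$. Its threshold problem is as hard as that of any query, both at zero and, for computable reductions, at rational thresholds in $(0,1)$. Settling decidability in the latter case, in either direction, would settle it for equality of periods.

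Two questions remain. The first is whether Corollary 3 has a polynomial-time version, since our proof uses quantifier elimination and Bernstein–Sato operators without size bounds. The second concerns fragments without addition, such as comparisons between products of attributes, which our dichotomy does not cover.

## A Proofs of Section 3

These proofs use the results of Section 4, which are proved independently in Appendix B.

### A.1 Proof of Proposition 1

Evaluate the operators of $q$ one at a time on $v(\mathbf D)$. List tuples with repetitions, and store each entry as a numerator and a denominator. As $q$ is fixed, every intermediate relation has polynomially many tuples. The only branching that depends on $v$ comes from comparing entries with each other or with endpoints of $\bar a$, and from testing denominators for zero.

The event $\#(\bar a,q(v(\mathbf D)))\circ k$ is therefore decided by a computable finite decision tree. Each node branches on the sign of an integer polynomial in the values $v_1,\dots,v_n$ of the nulls. Along any path, these polynomials are obtained from $1,v_1,\dots,v_n$ by polynomially many additions, subtractions and multiplications. The accepting leaves define a semialgebraic subset $S$ of the box $B$ of valuations, and the likelihood is $\mathrm{vol}(S)/\mathrm{vol}(B)$.

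If $q$ is linear, store entries as affine forms instead. Affine functions and sums preserve such forms. Their coefficients have polynomial bit size, because $q$ has a fixed number of operators. Up to a null set, each leaf now defines a rational polytope. Its volume is rational and can be computed by triangulation.

Finally, let $\alpha\in[0,1]$ be rational, and let $R$ contain the single tuple $(\alpha,\bot)$ with $\bot$ uniform on $(0,1)$. The selection "first attribute less than second" is empty with probability $\alpha$. ∎

### A.2 Proof of Theorem 2

All likelihoods are periods by Proposition 1. Conversely, let $\alpha\in[0,1]$ be a period. We first obtain a database $\mathbf D_\alpha$ on which $q_f$ is empty with probability $\alpha$. For $0<\alpha<1$, apply Theorem 7 to each set in a volume expression for $\alpha$, and then apply Lemma 8. For $\alpha=1$, let $R$ be empty. For $\alpha=0$, let $R$ contain a tuple $\tau$ of constants that passes the selection.

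For $(=,k)$, add $k$ copies of $\tau$ to $\mathbf D_\alpha$. For $(<,k)$, add $k-1$ copies. For $(>,k)$, add $k$ copies to $\mathbf D_{1-\alpha}$. In each case the likelihood is $\alpha$. ∎

### A.3 Proof of Corollary 3

Compute $S\subseteq B$ as in A.1. The likelihood is $0$ exactly when $S$ has empty interior, and $1$ exactly when $B\setminus S$ has empty interior. Both conditions are decidable, and in these cases we output $\mathbf D_0$ or $\mathbf D_1$. Otherwise we apply Theorem 2. ∎

### A.4 Proof of Theorem 4

For (1), compute a volume expression for the likelihood and ask the oracle whether it equals $\delta$. If so, reject. If not, approximate it until it is separated from $\delta$. For linear queries, compute the likelihood exactly.

For (2), let $\beta$ be the difference of the two given expressions. Compute a rational $\varepsilon>0$ with $\varepsilon|\beta|<\min(\delta,1-\delta)$. Theorem 2 gives databases with likelihoods $\delta+\varepsilon\beta$ and $\delta-\varepsilon\beta$. Then $\beta=0$ if and only if the threshold oracle rejects both. ∎

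### A.5 Proof of Theorem 5

*Upper bounds.* Consider the decision tree of A.1. A path has positive probability if and only if both of the following hold:

- some point of the open box follows it;
- every polynomial found to be zero on it is the zero polynomial.

These conditions are necessary because a nonzero polynomial vanishes only on a null set. They are sufficient because the remaining tests on the path are strict inequalities.

For a linear query, guess an accepting path. Check the first condition by linear programming and the second by inspecting coefficients. This gives membership in NP.

In general, guess a real point of the box and verify that its path accepts. Suppose that the path uses $T$ arithmetic operations. Its polynomials have degree at most $2^T$, and the absolute values of the coefficients of each sum to at most $2^{2^T}$. Put $N=2^{T+1}$.

The substitution $v_i=z^{N^{i-1}}$ keeps distinct monomials distinct. If the polynomial was nonzero, Cauchy's bound shows that the resulting univariate polynomial does not vanish at $z=2^N$. So the second condition can be checked by evaluating at the single point $v_i=2^{N^i}$. A real RAM computes this point with polynomially many squarings. This gives membership in $\exists\mathbb R$.

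*Lower bound.* The following problem is $\exists\mathbb R$-complete [10, 11]. Given a nonzero orientation for every triple of $m$ labelled points, decide whether points in the plane realize these orientations. After scaling and translation, the points may be required to lie in $(0,\varphi(\rho))^2$.

Apply Lemma 9 once, to the orientation determinant in six variables. For each triple, take a copy of the resulting system with fresh auxiliary variables. Exchange two of the points if the required orientation is negative. The union $\Sigma$ of these copies is computable in polynomial time, and it has a solution exactly when the orientations are realizable. Since $\mathrm{sol}(\Sigma)$ is open, this is equivalent to $\mathrm{pr}(\Sigma)>0$.

Turn the variables into nulls, uniform on their ranges. For each constraint, insert a tuple with $(\mathtt L,\mathtt S,\mathtt U)=(0,1,2)$ whose comparison is the reverse of that constraint. Then $q_f$ is empty with probability $\mathrm{pr}(\Sigma)$.

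For $=$ and $<$, add constant tuples as in A.2. For $>$, put $k+1$ tuples into $W$. The query $\pi_\emptyset(W)\setminus q_f$ then returns more than $k$ tuples exactly when $q_f$ is empty. ∎

### A.6 Proof of Corollary 6

If $E,E'$ are independent exponential variables with the same rate, then $E/(E+E')$ is uniform on $(0,1)$. Start from $q_f$ with $f(x)=x^2$. Replace each attribute by four attributes $(c,d,E,E')$, and let the query first compute $c+dE/(E+E')$.

Encode a constant $c$ by $(c,0,1,1)$. Encode a null uniform on $(l,u)$ by $(l,u-l,E,E')$, with the same fresh pair of nulls at all its occurrences. This preserves likelihoods, so Theorems 2 and 4(2) apply.

For normal nulls, compute each of $E,E'$ as a sum of two squares of attributes. A sum of two squares of independent standard normal variables is exponential. ∎

## B Proofs of Section 4

Elements of $\mathcal V(B)$ are represented by finite lists of systems and coefficients. All constructions below are effective on these representations.

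### B.1 Proof of Lemma 8

*Making coefficients positive.* Let $\Sigma$ have constraints $c_1,\dots,c_m$. Let $\Sigma^{(j)}$ have the same box, with constraints $c_1,\dots,c_{j-1}$ and the reverse of $c_j$. Splitting according to the first constraint that fails gives

$$-\mathrm{pr}(\Sigma)=-1+\sum_{j=1}^m\mathrm{pr}(\Sigma^{(j)}).$$

We may thus assume that $\alpha=c+\sum_i\lambda_i\mathrm{pr}(\Sigma_i)$, with $c$ rational and every $\lambda_i$ a positive rational.

*Making coefficients small.* Cut the box of each $\Sigma_i$ into a grid of congruent cells. Then $\mathrm{pr}(\Sigma_i)$ is the average of the probabilities of the systems obtained by restricting its ranges to one cell. A cell that misses the boundary of $\mathrm{sol}(\Sigma_i)$ has probability $0$ or $1$. We can decide which, and absorb its contribution into the constant.

The boundary is a compact null set, so the fraction of remaining cells tends to zero as the grid is refined. We can also compute a positive lower bound on $\min(\alpha,1-\alpha)$. Hence we can compute a representation

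$$\alpha=c'+\sum_j\mu_j\,\mathrm{pr}(\Sigma'_j),\qquad \mu:=\sum_j\mu_j<\min(\alpha,1-\alpha),$$

with $c'$ rational and every $\mu_j$ a positive rational.

Now $\alpha-\mu\le c'\le\alpha$, so $c'>0$ and $c'+\mu<1$. Give the empty system coefficient $c'$, and give the system $\{1<0\}$ coefficient $1-c'-\mu$. This writes $\alpha$ as a rational convex combination of probabilities of systems.

*Building the database.* Rename the variables of these systems apart and turn them into nulls, uniform on their ranges. Add a null $\bot$ uniform on $(0,1)$. Cut $(0,1)$ into consecutive intervals $(l_j,u_j)$ whose lengths are the coefficients of the convex combination.

For every constraint of the $j$-th system, insert a tuple with $(\mathtt L,\mathtt S,\mathtt U)=(l_j,\bot,u_j)$ whose comparison is the reverse of that constraint. Given $\bot\in(l_j,u_j)$, almost surely the answer is empty exactly when the $j$-th system is satisfied. The answer is therefore empty with probability $\alpha$. ∎

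### B.2 Proof of Lemma 9

A *term* is an expression built from variables and rational constants using $+$, $-$ and $f$. Integer multiples of terms are terms.

*A curved function of one variable.* Since $f$ is not affine, its Hessian is nonzero at some rational point $\bar a$ where $f$ is defined. Choose an integer vector $\bar b$ such that $f_0(t)=f(\bar a+t\bar b)$ has $f_0''(0)\ne0$. Choose integers $\kappa,\nu$ with $\kappa f_0''(0)>0$ and $\kappa f_0'(0)+\nu=0$. The term

$$g(t)=\kappa\big(f_0(t)-f_0(0)\big)+\nu t$$

satisfies $g(0)=g'(0)=0$ and $g''(0)>0$.

Choose a rational $\rho>0$ such that, for $|t|\le2\rho$, the denominator of $f$ is nonzero at $\bar a+t\bar b$ and $g''(t)>0$. On this interval, $g(t)$ lies between two positive multiples of $t^2$. Put $\varphi=g'$ and $\Phi(x)=(\varphi(x_1),\dots,\varphi(x_n))$.

*Polynomials as slopes.* For monomials $m$ in $s_1,\dots,s_n$, with factors taken in a fixed order, define terms in the variables $x,h$ by

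$$\Delta_1=h,\qquad \Delta_{s_im}=g(x_i+\Delta_m)-g(x_i).$$

Define $\Delta_P$ by taking the corresponding integer linear combination. Induction and the chain rule give, for $x\in[0,\rho]^n$,

$$\Delta_P(x,0)=0,\qquad \partial_h\Delta_P(x,0)=P(\Phi(x)).$$

At $h=0$, every argument of $g$ lies in $[0,\rho]$. By compactness, there is a rational $h_0\in(0,\rho)$ such that all these arguments stay in $(-2\rho,2\rho)$ on $K=[0,\rho]^n\times[0,h_0]$. Taylor's theorem then gives a positive integer $C$ with

$$|\Delta_P(x,h)-hP(\Phi(x))|\le C\,g(h)\quad\text{on }K.$$

The term $G=\Delta_P-Cg(h)$ thus satisfies

$$hP(\Phi(x))-2Cg(h)\le G(x,h)\le hP(\Phi(x)).$$

Since $g(h)=O(h^2)$, it follows that

$$P(\Phi(x))>0\iff G(x,h)>0\text{ for some }h\in(0,h_0).\tag{1}$$

*Evaluating $G$ with strict inequalities.* Introduce a variable $\eta$, and a fresh variable $u$ for each occurrence of a compound subterm of $G$. Write $v,v'$ or $\bar v$ for the variables or constants standing for its immediate subterms. Impose these constraints:

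| Subterm | Constraints |
|---|---|
| $v+v'$ | $u<v+v'$ and $v+v'<u+\eta$ |
| $v-v'$ | $v<u+v'$ and $u+v'<v+\eta$ |
| $f(\bar v)$ | $u<f(\bar v)$ and $f(\bar v)<u+\eta$ |

Each inequality is a constraint in the sense of Section 4.1. Indeed, $u$ occurs on only one side, and the denominator of $f$ is nonzero at the exact values of its arguments on $K$. Each pair says that $u$ lies in an open interval of length $\eta$, with the result of the operation as an endpoint.

As $(x,h)$ ranges over $K$, the exact arguments of each operation range over a compact set. The operation is bounded and Lipschitz on a neighbourhood of that set. Induction on subterms therefore gives a rational $\eta_0>0$ and positive integers $E,M$ with the following property. Let $(x,h)\in K$ and $0<\eta<\eta_0$, and choose the variables from the leaves upwards, subject to their constraints. Then every operation is defined. Moreover, every permitted value lies in $(-M,M)$ and is within $E\eta$ of the exact value of its subterm.

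Let $u_G$ be the variable of the whole term. Put $z_0=0$, and add variables $z_1,\dots,z_E$ with constraints

$$z_{i-1}+\eta<z_i\quad(1\le i\le E),\qquad z_E<u_G.$$

These can be satisfied exactly when $u_G>E\eta$. Let $x$ range over $(0,\rho)^n$, $h$ over $(0,h_0)$, $\eta$ over $(0,\eta_0)$, and all other variables over $(-M,M)$.

Every solution of this system satisfies $G(x,h)\ge u_G-E\eta>0$. Conversely, suppose $G(x,h)>0$. Take $0<\eta<\min(\eta_0,G(x,h)/(2E))$ and choose the variables from the leaves upwards. Then $u_G>E\eta$, so the choice extends to a solution. By (1), the solution set has the required projection.

To compute such a system, enumerate systems until Tarski's procedure confirms that one has the required box and projection. ∎

### B.3 Proof of Lemma 10

The product of two generators of $\mathcal V(B)$ is a generator: take the union of their systems, with auxiliary variables renamed apart. The empty system gives the constant $1$. Suppose $x_i$ ranges over $(l,u)$, and let $y$ range over the same interval. The constraint $y<x_i$ gives the function $(x_i-l)/(u-l)$. Hence $\mathcal V(B)$ contains all polynomials with rational coefficients.

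By Fubini's theorem, integrating a generator over a coordinate with range $J$ gives the length of $J$ times a generator in which that coordinate is auxiliary.

Finally, let $S,S'$ have weights $w,w'$. Then

$$ww'1_{S\cap S'}=(w1_S)(w'1_{S'}),\qquad w1_{B\setminus S}=w-w1_S,$$

and both functions lie in $\mathcal V(B)$. ∎

### B.4 Proof of Lemma 11

Assume that $S$ is nonempty, and let $w(x,y)$ be a weight for it. Write $S_x=\{y:(x,y)\in S\}$, and let $\ell(x)$ be the length of $S_x$. Since $S$ is open, its projection is $\{x\in B:\ell(x)>0\}$.

**Claim.** *There is a nonzero $d\in\mathbb Q[x]$ with $d\ell\in\mathcal V(B)$.*

*Proof.* Let $p(x,y)$ be a nonzero rational polynomial that vanishes on the boundary of $S$. Work in the ring $\mathbb Q(x)[y]$, with primes denoting derivatives in $y$. Let $P$ be the squarefree part of $wp$, and choose $m$ such that $wp$ divides $P^m$. As $P$ is squarefree, there is $Q$ with $QP'\equiv1\pmod P$.

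We construct, by Hermite interpolation, polynomials $H_j$ with

$$H_j\equiv y\pmod P,\qquad H_j'\equiv0\pmod{P^j}.$$

Start with $H_0=y$. If $H_j'=P^jG_j$, put

$$H_{j+1}=H_j-\frac{P^{j+1}G_jQ}{j+1}.$$

This preserves the first congruence, and

$$H_{j+1}'\equiv P^jG_j(1-P'Q)\equiv0\pmod{P^{j+1}}.$$

Let $H=H_m$. Then $H'=wG$ for some $G\in\mathbb Q(x)[y]$.

Outside a null set of points $x$, all coefficients in these identities are defined, so the identities can be specialized. The fiber $S_x$ is a finite union of disjoint bounded open intervals. Each endpoint $e$ satisfies $p(x,e)=0$. Hence $P(x,e)=0$, and so $H(x,e)=e$. The fundamental theorem of calculus gives

$$\ell(x)=\int_{S_x}H'(x,y)\,dy=\int_JG(x,y)\,w(x,y)\,1_S(x,y)\,dy.$$

Let $d(x)$ clear the denominators of $G$. Lemma 10 now gives $d\ell\in\mathcal V(B)$. □

The number of intervals in $S_x$ is bounded independently of $x$. The graph of $\ell$ is therefore first-order definable, and thus semialgebraic. It has empty interior, so we can compute a nonzero $T\in\mathbb Q[x,z]$ with $T(x,\ell(x))=0$ on $B$. Write

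$$T=z^{j}\big(t_0(x)+t_1(x)z+\dots+t_N(x)z^N\big),\qquad t_0\ne0.$$

Then, everywhere on $B$,

$$t_0\,1_{\ell>0}=-\sum_{i=1}^N t_i\,\ell^{\,i}.$$

Where $\ell>0$, this is the equation $T=0$ divided by $\ell^j$. Where $\ell=0$, both sides vanish. Multiplying by $d^N$ gives

$$d^Nt_0\,1_{\ell>0}=-\sum_{i=1}^Nt_i\,d^{N-i}(d\ell)^i.$$

The right side lies in $\mathcal V(B)$ by the claim and Lemma 10. So $d^Nt_0$ is a weight for the projection. ∎

### B.5 Proof of Lemma 12

We use the following theorem of Bernstein [3] and Kashiwara [6]. For every nonconstant polynomial $p$, there are a nonzero polynomial $b(s)$ and a linear differential operator $\Lambda(s)$ in $x$, with coefficients polynomial in $x$ and $s$, such that

$$\Lambda(s)\,p^{s+1}=b(s)\,p^s,\tag{2}$$

and all roots of $b$ are negative rational numbers.

We take $b$ monic, so that $b\in\mathbb Q[s]$ and $b(0)\ne0$. If $p$ has rational coefficients, then (2) is a rational linear system in the coefficients of $\Lambda$, so these can be taken rational too. A rational pair $(b,\Lambda)$ satisfying (2) and $b(0)\ne0$ can be found by enumeration and formal differentiation.

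Assume that $S$ is nonempty. Let $p_0$ be a nonzero rational polynomial vanishing on its boundary, and put $p=(wp_0)^2$. This polynomial is nonconstant, since the boundary is nonempty. The set $\Omega=S\cap\{p>0\}$ is bounded and open, it differs from $S$ by a null set, and $p$ vanishes on its boundary.

Let $m$ be the order of $\Lambda$, and let $s>m$ be real. Define $F_s=p^{s+1}$ on $\Omega$ and $F_s=0$ elsewhere. On $\Omega$, each derivative of order $j\le m$ is $O(p^{s+1-j})$, so it tends to zero faster than the distance to the boundary. Hence $F_s$ is a compactly supported $C^m$ function whose derivatives of order at most $m$ vanish outside $\Omega$.

Integrate (2) over $\Omega$ and then integrate by parts. We obtain

$$b(s)\int_\Omega p^s\,dx=\int_\Omega A(x,s)\,p^{s+1}\,dx,\tag{3}$$

where $A\in\mathbb Q[x,s]$ is the formal adjoint of $\Lambda(s)$ applied to the constant $1$.

Both sides of (3) are holomorphic for $\operatorname{Re}s>0$, because $\Omega$ is bounded and $p$ is positive and bounded on it. So (3) holds for all real $s>0$. Letting $s$ decrease to $0$, dominated convergence gives

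$$b(0)\,\mathrm{vol}(S)=\int_SA(x,0)\,p(x)\,dx.$$

Take $a=A(x,0)\,w\,p_0^2/b(0)$. ∎

### B.6 Proof of Theorem 7

A rational scaling and translation changes the volume by a known rational factor. We may therefore assume that $S\subseteq B=(0,\rho)^n$.

For $P\in\mathbb Z[s_1,\dots,s_n]$, let $S_P=\{x\in B:P(\Phi(x))>0\}$, with $\Phi$ as in B.2. By Lemma 9, $S_P$ is a projection of the solution set of a system. That solution set is open and simulable. Projections of open sets are open, so Lemma 11 removes the auxiliary coordinates one at a time. Hence $S_P$ is simulable on $B$.

By Tarski's theorem, we can write $\Phi(S)$ as a Boolean combination of sets $\{P>0\}$. Since $\Phi$ is injective on $B$, the set $S$ is the same Boolean combination of the sets $S_P$, with complements taken in $B$. Lemma 10 gives a nonzero polynomial $w$ with $w1_S\in\mathcal V(B)$.

Take $a$ from Lemma 12. Then $aw1_S$ belongs to $\mathcal V(B)$, and its integral over $B$ is $\mathrm{vol}(S)$. The integral of the generator defined by a system $\Sigma$ is $\mathrm{vol}(B)\,\mathrm{pr}(\Sigma)$, and $\mathrm{vol}(B)$ is rational. Integrating the representation of $aw1_S$ term by term therefore expresses $\mathrm{vol}(S)$ as a rational linear combination of probabilities of systems. ∎
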